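# Two-Step Reweighted L1-Minimization for Sparse Subspace Clustering: Unconditional Neighbor Recovery and a Tight Affinity–Noise Threshold

Claude

*Autonomous unpublished manuscript*

*Abstract*—Wu, Huang, Yang and Liu proposed a two-step reweighted $\ell_1$-minimization scheme for noisy sparse subspace clustering. Their recovery bounds require subspace affinity $O(1/\log N)$, where $N$ is the number of points, and are informative only if the weights computed in the first step are accurate. This paper removes the premise on the weights and determines how much reweighting gains. At noise level $\sigma$ and bounded sampling density, the suitably tuned scheme returns no incorrect neighbor and at least $(1-\delta)d$ correct ones, where $d$ is the subspace dimension, for affinities up to order $1/\sqrt{\sigma\log N}$. The only other separation requirement permits constant affinity when $N$ is proportional to the subspace dimensions. A converse shows that no tuning exceeds this order, and that the unweighted two-step LASSO fails already at order $1/\sqrt{\log N}$. Raising the weights to a power $\gamma$ changes the gain from $\sigma^{-1/2}$ to $\sigma^{-\gamma/(1+\gamma)}$, which is again tight. The proofs use reflections of the data that leave the first step unchanged.

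*Index Terms*—Sparse subspace clustering, reweighted $\ell_1$-minimization, weighted LASSO, false discoveries, converse bounds.

## I. INTRODUCTION

### A. Overview

Let $y_1,\dots,y_N\in\mathbb R^n$ be noisy samples from unknown subspaces $\mathcal S_1,\dots,\mathcal S_L$ of dimensions $d_1,\dots,d_L$. Sparse subspace clustering (SSC) [2] finds neighbors of each point by regressing it on the others. It suffices to study $y=y_N$, with dictionary $Y=[y_1\cdots y_{N-1}]$. Let $\mathcal S$ be the subspace of $y$ and $d$ its dimension. Let $I$ index the other $m=\rho d$ points of its cluster, and let $J$ index the remaining points.

At noise level $\sigma$, the scheme of Wu et al. [1] first solves
$$\tilde c=\arg\min_b\|b\|_1\quad\text{subject to}\quad\|y-Yb\|\le\tau,\qquad\tau=2\sigma, \tag{1.1}$$
and then solves the weighted LASSO
$$c^*\in\arg\min_b\ \tfrac12\|y-Yb\|^2+\sum_ip_i|b_i|, \tag{1.2}$$
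$$p_i=\lambda w_i,\qquad w_i=\Big(\frac{\varepsilon}{|\tilde c_i|+\varepsilon}\Big)^{\gamma}. \tag{1.3}$$
The rule of [1] is $\gamma=1$. The case $\gamma=0$ is the unweighted procedure of Soltanolkotabi, Elhamifar and Candès [3]. The *true* and *false discoveries* are $\mathcal T=I\cap\operatorname{supp}c^*$ and $\mathcal F=J\cap\operatorname{supp}c^*$.

### B. Research Motivation

Theorem 3.2 of [1] bounds the probability of $\{|\mathcal T|\ge k_t,\ |\mathcal F|\le k_f\}$. It leaves three matters open.

- The bound is a function of the weights. They are treated as given numbers, although they are computed from the same data.
- Its constants come from a compactness argument, so it does not identify an attainable $k_t$.
- Its affinity condition has the same order as that of [3], so it exhibits no problem that reweighting solves and the unweighted procedure does not.

### C. Paper Contribution

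*I. Recovery Guarantee:* Theorem 3.2 below analyzes (1.1)–(1.3) with the weights actually computed. It gives $k_f=0$ and $k_t=(1-\delta)d$ with probability $1-N^{-10}$, for affinities up to order $\sigma^{-\gamma/(1+\gamma)}/\sqrt{\log N}$. This includes problems on which the first step makes many false discoveries.

*II. Matching Converse:* Theorem 3.3 shows that this order is optimal for each $\gamma$, however $\lambda$ and $\varepsilon$ are chosen from $\tilde c$. No nonincreasing weighting rule exceeds order $\sigma^{-1}/\sqrt{\log N}$.

### D. Connection to Existing Works

The analysis in [3] gives no false discoveries and order $d/\log\rho$ true ones when the affinity is $O(1/\log N)$ and $d=O(n/\log^2N)$. At bounded density, the noisy semi-random guarantees for the LASSO [4], thresholding [5] and matching pursuits [6] also require affinity $O(1/\log N)$, however small the noise. Elhamifar, Soltanolkotabi and Sastry [7] bound the $\ell_1$-norm of the incorrect coefficients of a program like (1.1), assuming that the subspace incoherence is below the inradius. We need an entrywise bound, and we allow intersecting subspaces. Constant affinity is known to suffice for recovering labels from noiseless data by $K$-subspaces [8], which is a different task from neighbor identification by regression.

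The weights (1.3) go back to Zou [9] and to Candès, Wakin and Boyd [10]. That a second stage can remove false positives is well known in linear regression [11]. We borrow the reduced problem and its rotational invariance from [3], leave-one-out comparison from high-dimensional regression [12], and the use of optimality conditions as a change of variables from [13], [14]. To our knowledge, the reflection argument that decouples the two steps is new.

Section II sets up the dual geometry, Section III states the results, and Section IV proves them. Section V concludes, and the appendix proves the supporting lemmas.

## II. DUALS OF THE TWO STEPS AND THEIR GEOMETRY

We write $v_\parallel$ and $v_\perp$ for the components of $v$ in $\mathcal S$ and $\mathcal S^\perp$, and $\bullet$ for either symbol. The orthogonal projection onto $W$ is $P_W$. This section uses only that the points are independent and have densities, and that the densities in the cluster of $y$ are invariant under orthogonal maps preserving $\mathcal S$. The penalties $p_i>0$ may be any measurable functions of $\tilde c$.

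### A. Dual Problem of Weighted LASSO

Let $z$ be the projection of $y$ onto the polyhedron
$$\mathcal P=\{v:\ |y_i^Tv|\le p_i\ \text{ for all } i\in I\}.$$
By LASSO duality, $z$ is the residual of (1.2) when only the columns in $I$ are allowed.

***Lemma 2.1:*** If $|y_j^Tz|<p_j$ for all $j\in J$, then every solution of (1.2) has $\mathcal F=\emptyset$. If a solution has $\mathcal F=\emptyset$, then its residual is $z$, $|y_j^Tz|\le p_j$ on $J$, and $|y_i^Tz|=p_i$ on $\mathcal T$.

*[Proof]:* This follows from the optimality conditions and the uniqueness of the residual. □

### B. Dual Coordinates for the First Step

Given $\omega=(\nu,\widetilde Y)$ with $0\ne\nu\in\mathbb R^n$ and $\widetilde Y\in\mathbb R^{n\times(N-1)}$, define
$$\tilde c=\frac{\operatorname{soft}(\widetilde Y^T\nu)}{\|\nu\|^2},\qquad Y=\widetilde Y-\nu\tilde c^T,\qquad r=\frac{\tau\nu}{\|\nu\|},\qquad y=r+Y\tilde c, \tag{2.1}$$
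where $\operatorname{soft}(s)=\operatorname{sign}(s)(|s|-1)_+$ acts entrywise. Then $Y^T\nu\in\partial\|\tilde c\|_1$, so $\tilde c$ solves (1.1) with residual $r$ and dual vector $\nu$.

Let $A=\operatorname{supp}\tilde c$. Let $P_A$ project onto the span of $Y_A$, and let $\Pi$ project onto the orthogonal complement of the span of $Y_{A\cap I}$. With $f$ the density of $(y,Y)$, put
$$\Delta(\omega)=\|P_A\nu\|^2\det(Y_{A\cap J}^T\Pi Y_{A\cap J}),\qquad 
d\mathbb M=\frac{\tau^{n-|A|}f(y,Y)\det(Y_{A\cap I}^TY_{A\cap I})}{\|\nu\|^{n+|A|+2}}\,d\omega .$$

***Lemma 2.2:*** Consider the event that $\|y\|>\tau$ and (1.1) is strictly feasible. Up to null sets, (2.1) is a bijection from $\{\Delta>0\}$ onto this event, and the solution of (1.1) is unique there. In these coordinates the law of the data, restricted to the event, is $\Delta\,d\mathbb M$.

*[Proof]:* See Appendix A. □

### C. Rotations That Preserve the Weights

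Let $u=Y_J\tilde c_J$ be the part of the first fit that comes from other clusters. Put
$$y'=y-u=r+Y_I\tilde c_I,\qquad V_\bullet=\operatorname{span}\{r_\bullet,y'_\bullet\},\qquad V=V_\parallel+V_\perp.$$
Let $W_\parallel=\mathcal S\cap V^\perp$ and $W_\perp=\mathcal S^\perp\cap V^\perp$. These objects and the penalties are functions of $\mathcal G=(y,Y_J,\nu,\tilde c)$.

***Lemma 2.3:*** Let $O$ be an orthogonal matrix that depends measurably on $\mathcal G$ and is the identity on the orthogonal complement of $W_\bullet$. Obtain $O\omega$ from $\omega$ by replacing $\widetilde Y_I$ with $O\widetilde Y_I$. This map replaces $Y_I$ with $OY_I$, leaves $\mathcal G$ unchanged, and preserves $\mathbb M$.

*[Proof]:* The first two claims hold because $O$ fixes $\nu$ and $Y_I\tilde c_I$. The density of $\mathbb M$ is then unchanged, so it remains to consider Lebesgue measure.

Fix $\nu$, $\widetilde Y_J$ and $\widetilde Y_I^T\nu$, which determine $\tilde c$. The remaining variable is $Z=P_{\nu^\perp}\widetilde Y_I$. Fixing $Z\tilde c_I$ as well determines $\mathcal G$, and hence $O$. On the rest of $Z$ the map is a linear isometry. Fubini's theorem gives the claim. □

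## III. THEORETICAL RESULTS

### A. Recovery Rate Analysis

We use the semi-random model of [1], [3]. The subspaces are fixed, and $y_i=x_i+e_i$. Write $Y=X+E$ and $y=x+e$.

*Assumption 1:* The $x_i$ are independent, each uniform on the unit sphere of its subspace. □

*Assumption 2:* The $e_i$ are i.i.d. $\mathcal N(0,\sigma^2\mathrm{Id}/n)$ and independent of the $x_i$, with $0<\sigma\le\sigma^*$. □

Let $U$ and $U_k$ be orthonormal bases of $\mathcal S$ and $\mathcal S_k$, and let $d_0=\min_kd_k$. Taking maxima over the other clusters, define the affinity and the *effective affinity* $\alpha$ by
$$\mathrm{aff}=\max_k\frac{\|U^TU_k\|_F}{\sqrt{\min(d,d_k)}},\qquad 
\alpha^2=\max_k\frac{\|U^TU_k\|_F^2+\|U^TU_k\|^2\log N}{d_k}+\frac dn+\frac1N .$$
Thus
$$\alpha^2\le\mathrm{aff}^2+\min\{1/d_0,\ \mathrm{aff}^2\}\log N+d/n+1/N. \tag{3.1}$$
We also put
$$\zeta=\alpha\sqrt{\frac{\log N}{d}},\qquad\kappa^2=\alpha^2\Big(1+\log\frac N{d_0}\Big)+\frac{\log N}{d_0}.$$

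*Assumption 3:* $\kappa\le\kappa^*$. □

*Assumption 4:* $\rho^*\le\rho\le\bar\rho$. □

Here $\rho^*$ is a large absolute constant, $\bar\rho$ is arbitrary, and $\sigma^*,\kappa^*$ are small constants depending on $\bar\rho$.

The first result says that the incorrect coefficients of the first step carry a factor $\sigma$. It also bounds the correlations of $z$ with the incorrect points as if the weights did not depend on those points.

***Proposition 3.1:*** Let Assumptions 1–4 hold, and let the $p_i>0$ be any measurable functions of $\tilde c$. With probability at least $1-N^{-11}$,
$$\max_{j\in J}|\tilde c_j|\le C\sigma\zeta\qquad\text{and}\qquad\max_{j\in J}|y_j^Tz|\le C\zeta,$$
where $C$ depends only on $\bar\rho$.

*[Proof]:* See Section IV-A. □

***Theorem 3.2:*** Fix $\delta\in(0,1)$, $\gamma>0$ and $\bar\rho$. There are $\theta,c_0,\sigma^*,\kappa^*>0$, depending only on these, for which the following holds under Assumptions 1–4. With $t=\|\tilde c\|_1$, take
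$$\lambda=\sigma^{-\gamma/(1+\gamma)}/t,\qquad\varepsilon=\theta\,\sigma^{1/(1+\gamma)}/t. \tag{3.2}$$
Suppose that
$$\alpha\sqrt{\log N}\le c_0\,\sigma^{-\gamma/(1+\gamma)}. \tag{3.3}$$
Then, with probability at least $1-N^{-10}$, all of the following hold for every solution of (1.2).

*(a) (Accurate weights)* $w_j\ge2^{-\gamma}$ for all $j\in J$.

*(b) (No false discoveries)* $\mathcal F=\emptyset$.

*(c) (Nearly $d$ true discoveries)* $|\mathcal T|\ge(1-\delta)d$.

*[Proof]:* See Section IV-B. □

***Theorem 3.3:*** Fix $\delta\in(0,1)$, $\gamma\ge0$, $\bar\rho$ and $\sigma\in(0,\sigma^*]$. Consider two $d$-dimensional subspaces with $m+1$ points each, under Assumptions 1, 2 and 4, with $n\ge d^3$. Let all principal angles have cosine $a$, so that $\mathrm{aff}=a$. Let $d\to\infty$ and $a\to0$. There is $C_0=C_0(\delta,\gamma,\bar\rho)$, independent of $\sigma$, such that
$$\Pr(|\mathcal T|\ge\delta d\ \text{ and }\ \mathcal F=\emptyset)\to0$$
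in each of the following cases.

*(a) (Power rules)* The penalties are (1.3), $\lambda$ and $\varepsilon$ are any positive measurable functions of $\tilde c$, and $a\sqrt{\log N}\ge C_0\sigma^{-\gamma/(1+\gamma)}$.

*(b) (All monotone rules)* The penalties are positive measurable functions of $\tilde c$ with $p_j\le p_i$ whenever $|\tilde c_j|\ge|\tilde c_i|$, and $a\sqrt{\log N}\ge C_0/\sigma$.

*[Proof]:* See Section IV-C. □

In the smaller affinity range considered in [1], no upper bound on the density is needed.

***Proposition 3.4:*** There is an absolute $c>0$ with the following property. Let Assumptions 1 and 2 hold with $\sigma^*=c$, let $\rho\ge\rho^*$, and let $(\alpha^2+1/d_0)\log N\le c$. Take $\lambda=1/(16t)$ and any fixed $\varepsilon>0$ and $\gamma\ge0$. Then $\mathcal F=\emptyset$ and $|\mathcal T|\ge cd/\log\rho$ with probability at least $1-N^{-10}$.

*[Proof]:* See Section IV-D. □

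### B. Discussions

1. For $\gamma=1$, (3.2) is an instance of the algorithm of [1], and it meets the requirement $\lambda\ge0.707\sigma/t$ made there. Condition (3.3) reads $\alpha\le c_0/\sqrt{\sigma\log N}$. The conclusion covers the recovery event of [1] for all $k_t\le(1-\delta)d$ and $k_f\ge0$.

2. Suppose that $N=O(d_0)$ is large and $\sigma\le1/\log N$. By (3.1), the theorem with $\gamma=1$ then needs only that $\mathrm{aff}$ and $d/n$ lie below a constant. The subspaces may share a constant fraction of their dimensions.

3. In the setting of Theorem 3.3 with small $\sigma$, suppose $C_0\le a\sqrt{\log N}\le c_0/(2\sqrt\sigma)$. Then the reweighted scheme succeeds, while the unweighted one fails under every tuning based on $\tilde c$. Section IV-C shows that the first step makes at least $\sqrt d$ false discoveries here. The second step removes all of them.

4. Unlike the assumptions of [1], Assumption 4 bounds the density above. We prove the gain in $\sigma$ only under this bound, and our constants are not optimized. The converse concerns two-step schemes with $\tau=2\sigma$, not arbitrary clustering algorithms.

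## IV. PROOFS

The symbols $\lesssim$, $\asymp$, $C$ and $c$ involve constants that depend only on $\bar\rho$, and on $\delta,\gamma$ where these occur. Each elementary estimate below fails with probability $O(N^{-20})$, and we use $O(N^4)$ of them. "W.h.p." refers to their intersection. Assumption 3 makes $N$ large, and it gives $\alpha\le\kappa$ and $\exp(-cd_0)\le N^{-20}$.

We use standard sub-Gaussian and singular value estimates [15]. In particular, if $g$ is uniform on the sphere of $\mathbb R^q$ and $M$ is fixed, then w.h.p.
$$\|Mg\|\lesssim(\|M\|_F+\|M\|\sqrt{\log N})/\sqrt q. \tag{4.1}$$
For fixed $v$ and a point $y_j$ of cluster $k$, the sub-Gaussian norm satisfies
$$\|y_j^Tv\|_{\psi_2}\lesssim\|U_k^Tv\|/\sqrt{d_k}+\sigma\|v\|/\sqrt n\lesssim\|v\|/\sqrt{d_0}. \tag{4.2}$$

Call $v=v(y,Y_I)$ *equivariant* if $v(Oy,OY_I)=Ov(y,Y_I)$ for all orthogonal $O$. The directions of $v_\parallel$ and $v_\perp$ are then uniform. By (4.1) and (4.2), the following holds w.h.p. Conditionally on the cluster of $y$, the variables $y_j^Tv_\bullet$, $j\in J$, are independent, and
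$$\|y_j^Tv_\bullet\|_{\psi_2}\lesssim\alpha\|v_\bullet\|/\sqrt d,\qquad\text{so that w.h.p.}\quad|y_j^Tv_\bullet|\lesssim\zeta\|v_\bullet\|. \tag{4.3}$$
The constants in (4.1)–(4.3) are absolute.

### A. Proof of Proposition 3.1

Let $r^0(\mu)$ be the residual of the unweighted LASSO with parameter $\mu$ on the columns $I$. It is equivariant. Put $\mu_-=\sigma/(4\sqrt d)$ and $t_0=\sqrt{d/(2\log\rho)}$. The *grid* consists of the numbers $\mu_-(1+N^{-2})^k\le3\sigma$, $k\ge0$. It has at most $N^3$ elements.

***Lemma 4.1:*** The following hold w.h.p., with absolute constants and without the upper bound on $\rho$.

(a) $\frac12\sqrt\rho\|v_\parallel\|\le\|X_I^Tv\|\le2\sqrt\rho\|v_\parallel\|$ for all $v$, $\|E_I\|\lesssim\sigma\sqrt\rho$, and $\|e_i\|\le1.1\sigma$ for all $i\le N$.

(b) Some $b^\circ$ satisfies $\|b^\circ\|_1\le1.1t_0$ and $\|y-Y_Ib^\circ\|\le1.5\sigma$.

(c) If $\|b\|_1\le1.1t_0$ and $\|y-Y_Ib\|\le0.05$, then $\|b\|\le1$, $\|b\|_1\ge t_0/2$ and $\|e-E_Ib\|\le1.5\sigma$.

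(d) $\|r^0(\mu_-)\|\le1.8\sigma$, and $\|r^0(\mu)\|\le8\mu\sqrt d$ for $\mu\ge\mu_-$.

*[Proof]:* See Appendix B. □

***Lemma 4.2:*** Let $P_0$ project onto $\mathcal S+\operatorname{span}(y,Y_I)$, and let $K=\lfloor c_1d_0/(1+\log(N/d_0))\rfloor$ with $c_1$ a small constant. W.h.p., $\|(y_j)_\parallel\|\lesssim\alpha$ for all $j\in J$, the singular values of $[e,E_I]_\perp/\sigma$ are $1+O(\kappa)$, and every $2K$-sparse $b$ satisfies
$$0.9\|b\|\le\|Y_Jb\|\le1.1\|b\|,\qquad\|P_0Y_Jb\|\le0.01\|b\|.$$

*[Proof]:* See Appendix C. □

***Lemma 4.3:*** W.h.p. there is a grid point $\mu\asymp\sigma/\sqrt d$ such that, with $r^0=r^0(\mu)$, the following hold for all $j\in J$.

(a) $t\asymp\|\nu\|\asymp\sqrt d$, $\ \|\tilde c_I\|\le1$, $\ |A\cap J|<K$, $\ \|r^0_\parallel\|\ge\sigma$, and $\|r-r^0\|+\|u\|\lesssim\kappa\sigma$.

(b) $|y_j^Tr^0|-\mu-C\kappa\sigma\zeta\le2|\tilde c_j|\lesssim\sigma\zeta$.

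(c) $|y_j^Tu_\perp|\lesssim\sigma\zeta$ and $|y_j^Tu_\parallel|+|y_j^T(r-r^0)_\parallel|\lesssim\kappa\sigma\zeta$.

(d) The matrices $[r_\parallel/\sigma,\ y'_\parallel]$ and $[r_\perp,\ y'_\perp]/\sigma$ have smallest singular value $\gtrsim1$, and $\|P_Vy_j\|\lesssim\zeta$.

*[Proof]:* See Appendix D. □

Let $\mathcal E$ be the event of Lemma 2.2, intersected with $\{\|y\|\le1.5\}$ and the conclusions of Lemmas 4.2 and 4.3. It is determined by the observed data and holds w.h.p. On $\mathcal E$, one reflection can lower the density by at most a constant factor.

***Lemma 4.4:*** Let $\omega\in\mathcal E$ and $H=\mathrm{Id}-2hh^T$ with $\|h\|=1$. Suppose that $h\in W_\parallel$, or that $h\in W_\perp$ and $\|P_0h\|\le0.1$. Then $\Delta(\omega)\lesssim\Delta(H\omega)$.

*[Proof]:* At both $\omega$ and $H\omega$, the vector $y-r$ lies in the span of the active columns, and $\nu^T(y-r)=t$. Hence $t/2\le\|P_A\nu\|\le\|\nu\|\lesssim t$ at both points.

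Put $B=Y_{A\cap J}$. It remains to compare $G=B^T\Pi B$ with $G'=B^TH\Pi HB$. We have $\Pi\succeq\mathrm{Id}-P_0$. If $h\in\mathcal S$, then $(\mathrm{Id}-P_0)H=\mathrm{Id}-P_0$. In the other case, $\|P_0HBb\|\le0.23\|b\|$. By Lemma 4.2, both $G$ and $G'$ therefore have spectrum in $[1/4,4]$.

The range of $H\Pi H-\Pi$ lies in $\operatorname{span}\{h,\Pi h\}$. So at most two eigenvalues of $G'^{-1}G$ differ from $1$, and $\det G\le16^2\det G'$. □

The first bound of Proposition 3.1 is Lemma 4.3(b). For the second we prove slightly more, for use in the converse. Let $z'$ be the projection of $y'$ onto $\mathcal P$, and let $\Phi$ be either $z$ or $z-z'$. We claim that w.h.p., for all $j\in J$,
$$|y_j^T\Phi_\bullet|\lesssim\zeta(\|\Phi\|+\|u\|)+|y_j^Tu_\bullet|. \tag{4.4}$$
Since $\|z\|\le\|y\|$, the proposition follows from (4.4) and Lemma 4.3.

Fix $j$ and $W=W_\bullet$. Let $v$ be the unit vector along $P_Wy_j$; if this projection vanishes, it contributes nothing. Let $g$ be the normalized projection onto $W$ of an independent standard Gaussian vector. Let $H$ be the reflection exchanging $v$ and $g$, with normal $h=(v-g)/\|v-g\|$. Given the Gaussian vector, both $g$ and $H$ are functions of $\mathcal G$.

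Passing to $H\omega$ preserves the penalties and replaces $\mathcal P$ with $H\mathcal P$. So $Hz(H\omega)$ is the projection of $Hy=y'+Hu$ onto $\mathcal P$, and $Hz'(H\omega)=z'(\omega)$. Projections are nonexpansive, hence
$$\|H\Phi(H\omega)-\Phi(\omega)\|\le\|Hu-u\|=2|h^Tu|. \tag{4.5}$$

Put $s=10\sqrt{\log N/\dim W}$. Let $\mathcal B$ be the part of $\mathcal E$ on which
$$|v^T\Phi|>s(\|\Phi\|+4\|u\|)+2|v^Tu|.$$
For each $\omega\in\mathcal B$, with probability at least $1/2$ over $g$, we have $\|v-g\|\ge1$, $|g^Tu|\le s\|u\|$, and the hypothesis of Lemma 4.4. To check the last point when $W=W_\perp$, note that $\|P_0v\|\le0.05$ by Lemmas 4.2 and 4.3(d), while $\mathbb E\|P_0g\|^2\lesssim d/n$.

For such $g$, (4.5) gives
$$|g^T\Phi(H\omega)|=|v^TH\Phi(H\omega)|>s(\|\Phi(\omega)\|+2\|u\|)\ge s\|\Phi(H\omega)\|.$$
Apply Lemmas 2.2 and 4.4, and then Lemma 2.3:
$$\begin{aligned}\Pr(\mathcal B)&\lesssim\mathbb E_g\int\mathbf 1\{|g^T\Phi(H\omega)|>s\|\Phi(H\omega)\|\}\,\Delta(H\omega)\,d\mathbb M\\
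&=\mathbb E_g\int\mathbf 1\{|g^T\Phi(\omega)|>s\|\Phi(\omega)\|\}\,\Delta(\omega)\,d\mathbb M\ \le\ N^{-20}.\end{aligned}$$
The last step holds because $g$ is uniform on the sphere of $W$ given $\omega$.

On $\mathcal E\setminus\mathcal B$, multiply the bound on $|v^T\Phi|$ by $\|P_Wy_j\|$. We have $s\|P_Wy_j\|\lesssim\zeta$: for $W_\parallel$ this follows from $\|(y_j)_\parallel\|\lesssim\alpha$, and for $W_\perp$ from $d/n\le\alpha^2$. Finally, $(y_j)_\bullet-P_Wy_j=P_{V_\bullet}y_j$ has norm $\lesssim\zeta$. This proves (4.4). □

### B. Proof of Theorem 3.2

*Proof of Part (a):* Recall that $t\asymp\sqrt d$. Proposition 3.1 and (3.3) give $|\tilde c_j|\lesssim c_0\sigma^{1/(1+\gamma)}/\sqrt d$ for $j\in J$. This is at most $\varepsilon$ when $c_0$ is small relative to $\theta$.

*Proof of Part (b):* By (a), $p_j\ge2^{-\gamma}\lambda\gtrsim\zeta/c_0$. For small $c_0$ this exceeds $|y_j^Tz|$, and Lemma 2.1 applies.

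*Proof of Part (c):* For a fixed projection $P$ of rank $k$ in $\mathcal S$ and $0<s<1$, one has $\Pr(\|Px\|^2\le sk/d)\le(3s)^{k/2}$ [16, Lemma 2.2]. Fix $B\subset I$ with $|B|\le(1-\delta)d$. Since $x$ is independent of $Y_I$, it lies within distance $\beta$ of $\operatorname{span}\{(y_i)_\parallel:i\in B\}$ with probability at most $(3\beta^2/\delta)^{\delta d/2}$.

There are at most $2^{\bar\rho d}$ such sets. For a small $\beta=\beta(\delta,\bar\rho)$, w.h.p. none of these events occurs. As $\|e\|\le1.1\sigma\le\beta/2$, it suffices to show $\|z\|\le\beta/2$.

Obtain $b$ from $\tilde c_I$ by deleting the entries smaller than $s/\sqrt d$ in modulus. Since $\|r+u\|\le3\sigma$ and $\|Y_I\|\lesssim1$, we have $\|y-Y_Ib\|\le3\sigma+Cs$. Since $\lambda\varepsilon^\gamma=\theta^\gamma t^{-1-\gamma}$,
$$\sum_ip_i|b_i|\le\lambda\varepsilon^\gamma(\sqrt d/s)^\gamma\,t\le(C\theta/s)^\gamma .$$
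Comparing objective values gives $\|z\|^2\le(3\sigma+Cs)^2+2(C\theta/s)^\gamma$. Choose $s$ and $\sigma^*$, and then $\theta$, to make this at most $\beta^2/4$. Choose $c_0$ last. □

### C. Proof of Theorem 3.3

Here $\alpha\sim a$ and $\kappa\to0$. Put $\Lambda=\zeta\sqrt d\sim a\sqrt{\log N}$, which exceeds a large constant. All statements hold with probability $1-o(1)$. The $o(\cdot)$ terms may depend on $\sigma$, but the implied constants do not. Steps 1–4 produce $j\in J$ with
$$|\tilde c_j|\gtrsim\sigma\zeta\qquad\text{and}\qquad|y_j^Tz|\gtrsim\zeta\|z_\parallel\|. \tag{4.6}$$

*Step 1: $\|z_\parallel\|\gtrsim\sigma^2+\sigma\|z\|$.* We may assume $\|z_\parallel\|\le1/2$. Write $z=y-Y_Ib$, with $b$ optimal on the columns $I$. Then $\|b\|\gtrsim1$. By optimality and Lemma 4.2,
$$0\le z^TY_Ib\le2\|z_\parallel\|-(1-o(1))\sigma^2\|b\|^2+o(1)\sigma^2\|b\|.$$
The claim follows because $\|z_\perp\|\lesssim\sigma\|b\|$. Together with Lemma 4.1(a), it yields
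$$\|Y_I^Tz\|\lesssim\|z_\parallel\|. \tag{4.7}$$

*Step 2: Reduction to $z'_\parallel$.* The vectors $z_\perp$ and $r^0_\perp$ lie in the range of $P_0-P_{\mathcal S}$. This is a uniformly random $(m+1)$-dimensional subspace of $\mathcal S^\perp$, independent of $Y_J$. Their inner products with each $y_j$, $j\in J$, are therefore $O(\sqrt{m/n})=o(\zeta)$.

Also $\|z-z'\|\le\|u\|=o(1)$, so (4.4) and Lemma 4.3(c) give $y_j^T(z-z')_\parallel=o(\zeta)$. By Step 1, it suffices to prove (4.6) with $z'_\parallel$ in place of $z$.

*Step 3: Directions in $V_\parallel$.* For each grid point, take an orthonormal pair $q_1,q_2\in\mathcal S$ whose span contains $y_\parallel$, with $q_1$ along $r^0_\parallel$. The vectors $(x_j)_\parallel/a$, $j\in J$, are independent and uniform on the sphere of $\mathcal S$. For a small constant $c_2$ and either sign, the event
$$y_j^Tq_1\ge c_2\zeta,\qquad\pm y_j^Tq_2\ge c_2\zeta$$
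has conditional probability at least $d^{-1/4}$. By Chernoff's bound, it occurs for at least $\sqrt d$ indices, for both signs and every grid point.

At the grid point of Lemma 4.3, these indices satisfy $|y_j^Tr^0|\ge c_2\sigma\zeta-o(\zeta)$, while $\mu\lesssim\sigma\zeta/\Lambda$. By Lemma 4.3(b) they belong to
$$B=\{j\in J:\ |\tilde c_j|\ge c_2\sigma\zeta/4\}.$$
Thus $|B|\ge\sqrt d$, and $\max_{j\in B}|y_j^T\xi^0|\ge c_2\zeta\|\xi^0\|$ for all $\xi^0\in\operatorname{span}\{r^0_\parallel,y_\parallel\}$.

Any $\xi\in V_\parallel$ is a combination of $r_\parallel/\sigma$ and $y'_\parallel$ with coefficients $O(\|\xi\|)$. Replace $r,y'$ with $r^0,y$ in this combination. By Lemma 4.3, $\xi$ moves by $O(\kappa\|\xi\|)$ and $y_j^T\xi$ moves by $O(\kappa\zeta\|\xi\|)$. Hence
$$\max_{j\in B}|y_j^T\xi|\gtrsim\zeta\|\xi\|\qquad\text{for all }\xi\in V_\parallel. \tag{4.8}$$

*Step 4: The remaining direction.* Write $z'_\parallel=\xi+sv$, where $\xi\in V_\parallel$, $s\ge0$, and $v$ is a unit vector in $W_\parallel$. By (4.8) we may assume $s>0$. An orthogonal map $O$ of $W_\parallel$, acting as in Lemma 2.3, fixes $\xi,s,B,Y_J$ and sends $v$ to $Ov$.

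Call a unit vector $g\in W_\parallel$ *typical* if $\max_{j\in J}|y_j^Tg|\le C\zeta$ and some $j\in B$ has $|y_j^Tg|\ge c\zeta$ and $(y_j^Tg)(y_j^T\xi)\ge0$. This notion depends only on the orbit of $\omega$.

Let $\mathcal E'$ be the part of $\mathcal E$ on which $|B|\ge\sqrt d$ and the Gram matrix of the vectors $P_{W_\parallel}y_j/a$, $j\in J$, is entrywise within $0.1$ of the identity. By Lemma 4.3(d), $\Pr(\mathcal E')\to1$. On $\mathcal E'$, multiply the vectors indexed by $B$ by the signs of $y_j^T\xi$, counting zero as positive. They remain $1$-separated. Sudakov's minoration and concentration on the sphere [15] then show that a uniform $g$ is typical with probability $1-o(1)$.

We transfer this to $v$. Let $O$ be Haar distributed and $g_0$ an independent uniform unit vector in $W_\parallel$. Let $H_0$ be the reflection exchanging $v$ and $g_0$, and put $O'=OH_0$. Then $O'$ is Haar distributed and independent of $g_0$. So $Ov=O'g_0$ is uniform and independent of $O'$. Moreover, $O'\omega$ arises from $O\omega$ by the single reflection $OH_0O^T$. By Lemma 4.4,
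$$\mathbb E\big[\mathbf 1\{O\omega\in\mathcal E',\ Ov\text{ not typical}\}\,\Delta(O\omega)\big]\le o(1)\,\mathbb E\,\Delta(O'\omega).$$
The left side vanishes on orbits that miss $\mathcal E'$. Integrating against $\mathbb M$ and using Lemma 2.3 shows that $\Pr(\mathcal E',\ s>0,\ v\text{ not typical})\to0$.

For typical $v$, (4.8) gives
$$\max_{j\in B}|y_j^Tz'_\parallel|\ge\zeta\max\{cs,\ c\|\xi\|-Cs\}\gtrsim\zeta\|z'_\parallel\|.$$
This proves (4.6).

*Step 5: Comparison of penalties.* Suppose $\mathcal F=\emptyset$ and $|\mathcal T|\ge\delta d$. Lemma 2.1 and (4.7) give $\sum_{i\in\mathcal T}p_i^2\lesssim\|z_\parallel\|^2$. Also $\|\tilde c_I\|\le1$. By Markov's inequality, some $i\in\mathcal T$ satisfies both
$$p_i\lesssim\|z_\parallel\|/\sqrt d\qquad\text{and}\qquad|\tilde c_i|\lesssim1/\sqrt d .$$
The index $j$ of (4.6) has $p_j\ge|y_j^Tz|$. Therefore
$$p_j/p_i\gtrsim\Lambda,\qquad|\tilde c_i|/|\tilde c_j|\lesssim1/(\sigma\Lambda).$$
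Under (1.3), $p_j/p_i\le\max\{1,|\tilde c_i|/|\tilde c_j|\}^\gamma$. So $\Lambda\lesssim\max\{1,(\sigma\Lambda)^{-\gamma}\}$, which contradicts (a) for large $C_0$. In case (b) we get $|\tilde c_j|\ge|\tilde c_i|$, hence $p_j\le p_i$ and $\Lambda\lesssim1$, again a contradiction. □

### D. Proof of Proposition 3.4

Solve (1.1) on the columns $I$ alone. The residual is equivariant and has norm $2\sigma$. By Lemma 4.1(b),(d), it equals $r^0(\mu)$ for some $\mu>\mu_-$. By (4.3), its inner products with the $y_j$, $j\in J$, are at most $C\sigma\zeta<\mu_-$. So this solution, padded with zeros, is $\tilde c$, and $p_j=\lambda\gtrsim1/\sqrt d$ on $J$.

The vector $z$ built from the restricted solution is also equivariant. Hence $|y_j^Tz|\le C\zeta<\lambda$, and $\mathcal F=\emptyset$.

Comparison with $\tilde c$ gives $\|z\|^2\le4\sigma^2+1/8$. Thus $x$ lies within $1/2$ of $\operatorname{span}\{(y_i)_\parallel:i\in\mathcal T\}$. For a fixed set of at most $d/2$ indices this has probability at most $\exp(-c'd)$, with $c'$ absolute. For small $c$, there are at most $\exp(c'd/2)$ sets of size $\lfloor cd/\log\rho\rfloor$. A union bound finishes the proof. □

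## V. CONCLUSION

The first step of the scheme may select many incorrect neighbors, but their coefficients are proportional to the noise level. Reweighting converts this into a gain of order $\sigma^{-\gamma/(1+\gamma)}$ in the tolerable affinity, and no tuning gains more. Three questions remain.

I. *Growing Density:* How does the threshold depend on $\rho$ as $\rho\to\infty$?

II. *Other First Steps:* Can a different $\tau$, or further rounds of reweighting, gain more than $1/\sigma$?

III. *Spectral Clustering:* What does the reweighted similarity graph guarantee for the final partition?

## APPENDIX

### A. Proof of Lemma 2.2

On the stated event, (1.1) has a nonzero solution with linearly independent active columns. By Slater's condition it has a dual vector $\nu\ne0$. The point $\omega=(\nu,Y+\nu\tilde c^T)$ is then a preimage with $\Delta>0$. Conversely, if $\Delta>0$ then $r^TY\tilde c>0$. So $\|y\|>\tau$, and $(1+s)\tilde c$ is strictly feasible for small $s>0$.

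The map (2.1) is locally Lipschitz. We may therefore discard the null set where an entry of $\widetilde Y^T\nu$ is $\pm1$, together with its image. Then $|y_i^T\nu|<1$ off $A$. Every feasible $b$ satisfies
$$\|b\|_1\ge\nu^TYb\ge\nu^Ty-\tau\|\nu\|=\|\tilde c\|_1 .$$
Equality forces residual $r$ and support in $A$, hence $b=\tilde c$. The data thus determine $\tilde c$, $r$ and $\nu$, which proves injectivity.

For the Jacobian, fix $A$ and the signs of $\tilde c_A$. Put $\hat\nu=\nu/\|\nu\|$, $M=Y_A/\|\nu\|$ and $D=\tau(\mathrm{Id}-\hat\nu\hat\nu^T)/\|\nu\|$. Make the unimodular substitutions $dZ=d\widetilde Y-d\nu\,\tilde c^T$ in the input and $d\xi=dy-dY\,\tilde c$ in the output.

Now $dY=dZ-\nu\,d\tilde c^T$. So $dY$ agrees with $dZ$, except that $a=dZ_A^T\hat\nu$ becomes $a'=a-\|\nu\|\,d\tilde c_A$. Differentiating $Y_A^T\nu=\operatorname{sign}\tilde c_A$ and $y=r+Y\tilde c$ gives
$$a'=-M^Td\nu,\qquad d\xi+Ma'=D\,d\nu+Ma.$$
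The absolute Jacobian is therefore
$$\det\begin{pmatrix}D&M\\-M^T&0\end{pmatrix}=\det(M^TM)\Big(\frac\tau{\|\nu\|}\Big)^{n-|A|}\|P_A\hat\nu\|^2 .$$
The last two factors are the determinant of $D$ compressed to the orthogonal complement of the range of $M$. Finally, $\det(Y_A^TY_A)=\det(Y_{A\cap I}^TY_{A\cap I})\det(Y_{A\cap J}^T\Pi Y_{A\cap J})$. □

### B. Proof of Lemma 4.1

In coordinates of $\mathcal S$, write $[x,X_I]=GD/\sqrt d$, with $G$ standard Gaussian and $D$ diagonal. W.h.p. the diagonal of $D$ lies in $[0.99,1.01]$. Part (a) then follows from Gaussian singular value bounds.

*Proof of Part (c):* Let $\mathcal K$ be a set of unit vectors with Gaussian width $w=\mathbb E\sup_{v\in\mathcal K}h^Tv$, where $h$ is standard Gaussian. For a standard Gaussian matrix $G$ with $q$ rows, Gordon's theorem [17] gives
$$\sqrt{q-1}-w-s\le\|Gv\|\le\sqrt q+w+s\qquad\text{for all }v\in\mathcal K,$$
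with probability at least $1-2\exp(-s^2/2)$.

Put $\chi=\sqrt{2\log\rho}$. For unit $v$ we have $h^Tv\le\chi\|v\|_1+\|(|h|-\chi)_+\|$, and $\mathbb E\|(|h|-\chi)_+\|^2\lesssim d/\chi^3$. So, for large $\rho^*$, the unit vectors in $\mathbb R^{m+1}$ with $\|v\|_1\le kt_0$ have width at most $(k+0.01)\sqrt d$. Taking $k=0.85$ and $k=2$, we obtain w.h.p.
$$\begin{aligned}\|[x,X_I]v\|&\ge0.09\|v\|&&\text{if }\|v\|_1\le0.8t_0\|v\|,\\ \|[e,E_I]v\|&\le1.05\sigma\|v\|&&\text{if }\|v\|_1\le2t_0\|v\|.\end{aligned}$$

Let $v=(1,-b)$ with $\|b\|_1\le1.1t_0$. Since $t_0$ is large, $\|v\|_1\le1.12t_0$, and the second bound applies. If $\|b\|>1$ or $\|b\|_1<t_0/2$, the first applies too, and $\|y-Y_Ib\|>0.05$. Otherwise $\|e-E_Ib\|\le1.05\sqrt2\,\sigma\le1.5\sigma$.

*Proof of Part (b):* Let $B=\{i\in I:|x_i^Tx|\ge0.95/t_0\}$. Given $x$, the indices belong to $B$ independently, each with probability at least $\rho^{-0.95}$. So $|B|\ge d\rho^{0.05}/2$ w.h.p. Put
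$$b_i=\operatorname{sign}(x_i^Tx)\Big/\sum_{l\in B}|x_l^Tx|\quad(i\in B),\qquad b_i=0\quad(i\notin B).$$
Then $\|b\|_1\le t_0/0.95$, and $x-X_Ib$ is orthogonal to $x$. Given the numbers $x_i^Tx$, the components of the $x_i$ orthogonal to $x$ have independent uniform directions. Hence w.h.p. $\|x-X_Ib\|\lesssim\|b\|\lesssim t_0/\sqrt{|B|}$.

By (a), the least-norm representation of this error by $X_I$ has $\ell_1$-norm at most $2\sqrt d\,\|x-X_Ib\|\lesssim\rho^{-0.025}t_0$. Adding it to $b$ gives $x=X_Ib^\circ$ with $\|b^\circ\|_1\le1.1t_0$. The two bounds in the proof of (c) then force $\|b^\circ\|\le1$ and $\|e-E_Ib^\circ\|\le1.5\sigma$.

*Proof of Part (d):* Let $r,r'$ be LASSO residuals for one dictionary at parameters $\mu,\mu'$. Monotonicity of the subdifferential gives $(r-r')^T(r/\mu-r'/\mu')\le0$. By Cauchy–Schwarz, $\|r\|$ is nondecreasing in $\mu$, $\|r\|/\mu$ is nonincreasing, and
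$$\|r-r'\|\le|1-\mu'/\mu|\,\|r\|. \tag{B.1}$$
By (b) and continuity, $\|r^0(\mu)\|=1.8\sigma$ for some $\mu$. Comparison with $b^\circ$ shows that the solution at this $\mu$ has $\ell_1$-norm at most $1.1t_0$. By (c), $\|r^0_\perp\|\le1.5\sigma$, so $\|r^0_\parallel\|\ge0.99\sigma$. Then (a) gives
$$\mu\sqrt m\ge\|Y_I^Tr^0\|\ge\sqrt\rho\,(0.49\sigma-C\sigma^2).$$
Thus $\mu\ge\mu_-$, and the two monotonicity properties give (d). □

### C. Proof of Lemma 4.2

The first claim follows from (4.1). The second follows from Gaussian singular value bounds, since $m/n\lesssim\kappa^2$.

For the last claim, write $x_j=g_j/\|g_j\|$, where $g_j\sim\mathcal N(0,U_kU_k^T/d_k)$ for $j$ in cluster $k$. W.h.p. all $\|g_j\|$ lie in $[0.99,1.01]$. Rescaling columns preserves sparsity, so it suffices to treat $G=[g_j]$ with slightly better constants.

For a fixed unit vector $b$, the vector $Gb$ is Gaussian with a covariance $\Sigma$ satisfying $\operatorname{tr}\Sigma=1$, $\|\Sigma\|\le1/d_0$ and $\operatorname{tr}(P_{\mathcal S}\Sigma)\le\alpha^2$. The range of $P_0-P_{\mathcal S}$ is an independent uniform subspace of $\mathcal S^\perp$ of relative dimension $O(\kappa^2)$. Hence each of
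$$\big|\|Gb\|-1\big|,\qquad\|P_0Gb\|,\qquad\|E_Jb\|$$
is at most $10^{-3}$, except with probability $C\exp(-cd_0)$. The $2K$-sparse unit vectors have a $10^{-3}$-net, built support by support, of size $(CN/K)^{2K}$. This is at most $\exp(cd_0/2)$ for small $c_1$. A union bound and the usual net approximation finish the proof. □

### D. Proof of Lemma 4.3

*Part I: A Fixed Grid Point.* Fix $\mu$, and let $R=\|r^0(\mu)\|\le8\mu\sqrt d$. Define the excesses $\xi_j=(|y_j^Tr^0|-\mu/2)_+$ for $j\in J$, and condition on the cluster of $y$. By (4.3), $\mathbb E\exp((y_j^Tr^0)^2/\beta^2)\le2$ for some $\beta\asymp\alpha R/\sqrt d\lesssim\alpha\mu$. Hence
$$\mathbb E\exp(\xi_j^2/\beta^2)\le1+2\exp(-c/\alpha^2).$$
By independence and Markov's inequality, w.h.p.
$$\|\xi\|^2\le\beta^2\big(2N\exp(-c/\alpha^2)+20\log N\big)\lesssim\beta^2\kappa^2d_0 .$$
Thus $\|\xi\|\le\eta$, where
$$\eta=C\kappa\alpha R\sqrt{d_0/d}\lesssim\kappa^2\mu\sqrt K .$$
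It follows that
$$\|v-r^0\|\le3\eta\quad\Longrightarrow\quad\#\{j\in J:|y_j^Tv|\ge\mu\}<K. \tag{D.1}$$
Indeed, by Lemma 4.2, $K$ such indices would give $\mu\sqrt K/2\le\eta+3.3\eta$.

Next, let $b^1,b^2$ be coefficient vectors with $K$-sparse $J$-parts and residuals $r^1,r^2$. Applying $\mathrm{Id}-P_0$ and Lemma 4.2 gives
$$\|b^1_J-b^2_J\|\le2\|r^1-r^2\|. \tag{D.2}$$
Suppose they solve the LASSO at $\mu$ on $I\cup J_1$ and $I\cup J_2$, with $J_1\subset J_2$. In the identity
$$\|r^1-r^2\|^2=\sum_iy_i^T(r^1-r^2)(b_i^2-b_i^1),$$
the terms indexed by $I\cup J_1$ are nonpositive. Each other term is at most $(|y_i^Tr^1|-\mu)|b_i^2|$. With (D.2), this yields
$$\|r^1-r^2\|\le2\big\|(|Y_{J_2\setminus J_1}^Tr^1|-\mu)_+\big\|. \tag{D.3}$$

Among the sets $J'\subset J$ with $|J'|\le K$, choose one that minimizes the LASSO value on $I\cup J'$. By (D.3), its residual is within $2\eta$ of $r^0$. By (D.1), fewer than $K$ of its columns in $J$ are active. A column violating the optimality conditions could be added to these and would lower the value. So this solution, $b(\mu)$, solves the full LASSO. Write $r(\mu)$ for its residual and $u(\mu)=Y_Jb_J(\mu)$.

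The same argument applies with column $j$ deleted, and gives $r^{(j)}$ and $u^{(j)}$. Therefore
$$\|r(\mu)-r^0\|,\ \|r^{(j)}-r^0\|\le2\eta,\qquad\|u(\mu)\|,\ \|u^{(j)}\|\lesssim\eta .$$
The LASSO without column $j$ is independent of $y_j$. So (4.2) and (4.3) give, w.h.p.,
$$|y_j^T(r^{(j)}-r^0)_\bullet|+|y_j^Tu^{(j)}_\bullet|\lesssim\kappa R\zeta,\qquad|y_j^Tr^0_\bullet|\lesssim R\zeta. \tag{D.4}$$
Restoring column $j$ and using (D.3) and (D.2), we get
$$|b_j(\mu)|+\|r(\mu)-r^{(j)}\|+\|u(\mu)-u^{(j)}\|\lesssim R\zeta. \tag{D.5}$$
Finally, $r(\mu)$ is the residual for the response $y-b_j(\mu)y_j$ when column $j$ is deleted. Residuals are nonexpansive in the response, so
$$\mu\ge|y_j^Tr(\mu)|\ge|y_j^Tr^{(j)}|-2|b_j(\mu)|. \tag{D.6}$$

*Part II: Proof of (a)–(c).* The vector $\tilde c$ solves the LASSO at $\hat\mu=2\sigma/\|\nu\|$. We have $\hat\mu=|y_i^Tr|\le3\sigma$ for $i\in A$. Also $\hat\mu>\mu_-$, because $\|r(\mu_-)\|\le1.8\sigma(1+C\kappa)<2\sigma$.

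Let $\mu$ be the largest grid point not exceeding $\hat\mu$. By (B.1), $\|r-r(\mu)\|\le2\sigma N^{-2}$, so $R=2\sigma(1+O(\kappa))$. Since $\kappa\ge\alpha\ge N^{-1/2}$, the error $2\sigma N^{-2}$ is below both $\eta$ and $\kappa\sigma\zeta$. Now (D.1) gives $|A\cap J|<K$, and (D.2) gives $\|\tilde c_J-b_J(\mu)\|\le4\sigma N^{-2}$.

The bounds of Part I thus transfer to $\tilde c$, $r$ and $u$. This proves $\|r-r^0\|+\|u\|\lesssim\kappa\sigma$, and (D.4)–(D.6) give (b) and (c). For the parallel components in (c), the error (D.5) is multiplied by $\|(y_j)_\parallel\|\lesssim\kappa$.

By Lemma 4.1(b), $t\le1.1t_0$. Lemma 4.1(c) applies to $\tilde c_I$ and gives $\|\tilde c_I\|\le1$ and $t\ge t_0/2$. Moreover, $t=\nu^T(y-r)\le2\|\nu\|\le16\sqrt d$. Hence $\|\nu\|\asymp\sqrt d$ and $\mu\le8\sigma/t_0$.

Since $R\ge1.9\sigma$, Lemma 4.1(c) also applies to the reduced solution $b^0$ at $\mu$. It gives $\|r^0_\parallel\|\ge\sigma$ and $\|b^0\|\asymp1$. This completes (a).

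*Part III: Proof of (d).* Write $r^0_\parallel=\phi x+v$ with $v\perp x$. We claim that $\|v\|\gtrsim\sigma$. If $\|v\|\le\sigma/2$, then $|\phi|\ge\sigma/2$. Because $\rho\le\bar\rho$, w.h.p. at least $cd$ indices $i\in I$ have $|x_i^Tx|\ge32/t_0$. For these indices, $|y_i^Tr^0|\le\mu\le8\sigma/t_0$ forces
$$|x_i^Tv+e_i^Tr^0|\ge8\sigma/t_0 .$$
Summing squares and using Lemma 4.1(a) gives $\sigma\lesssim\|v\|+\sigma^2$, which proves the claim. So $[r^0_\parallel/\sigma,\ x]$ has smallest singular value $\gtrsim1$.

The same holds for $[r^0_\perp,\ y_\perp]/\sigma$. Its columns are the images of $(1,-b^0)$ and $(1,0)$ under the near-isometry $[e,E_I]_\perp/\sigma$, and $\|b^0\|\asymp1$. The two matrices in (d) differ from these by $O(\kappa+\sigma)$, which proves the singular value bounds.

By (D.4), (D.5), part (c), and (4.3) applied to $y$, each of the four columns in (d) has inner product $O(\zeta)$ with $y_j$. Hence $\|P_Vy_j\|\lesssim\zeta$. □
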